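# Perfect Graphs Characterize Deadlock-Free Multi-Robot Conflict Resolution with Priority-Free Coupled Barrier Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**—Robots that share a junction can block one another forever while a control barrier function (CBF) keeps them safe. This paper determines when this happens under a centralized quadratic programming (QP) controller with yielding preferences. The robots are double integrators on fixed corridors, with bounded speed and acceleration. They queue with a sufficient spacing and may back up at an arbitrarily small speed. A design is called deadlock-free if, for every fleet and all admissible preferences, every robot crosses from almost every admissible initial state. We consider *priority-free* designs, which impose on each group of mutually conflicting robots a smooth, symmetric, nondegenerate position barrier determined by the size of the group. A deadlock-free design of this kind exists if and only if the conflict graph is perfect. One with pairwise barriers exists if and only if the graph is bipartite. Explicit quadratic barriers suffice in both cases. A second class of designs, linear in the robots' occupancies of the junction, covers every graph. If such a design allows exactly the compatible combinations of corridors, it is deadlock-free precisely when it describes the stable set polytope.

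## I. INTRODUCTION

Warehouse robots follow fixed corridors and compete for the junctions where the corridors meet. CBF-based QP controllers [2], [3] prevent collisions there without a schedule, but they can leave the robots waiting for each other indefinitely. The designer needs to know which junctions such a controller will clear, and with which barriers.

Rostomyan, Savla and Ioannou [1] couple all robots at one conflict zone through a single CBF and express soft priorities by a yielding matrix. Their deadlock result excludes states in which the whole fleet rests with zero input before anyone has crossed. It does not show that every robot eventually crosses. Jankovic, Santillo and Wang [4] explain the liveness of the centralized QP by the instability of its deadlock, for two robots. Grover, Liu and Sycara [5] describe deadlocks of decentralized QPs as force equilibria. For several barriers, Reis, Carvalho and Aguiar [6] give a local stability test when the active gradients are independent, and observe that an equilibrium is stable when these gradients form a basis. Progress can also be obtained by other means, such as assigned priorities [7] or additional decision states [8].

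In contrast, this paper gives a global, necessary and sufficient condition for a static QP feedback and any number of robots. Linearization does not suffice for this purpose. At a junction the active gradients can be dependent and their multipliers can vanish, so the closed loop need not be differentiable at a deadlock. In constrained optimization, saddles with vanishing multipliers can attract open sets [9].

The paper makes three contributions. First, for regular convex quadratic barriers, almost every trajectory either clears or ends in a *jam*, a rigid configuration of some of the robots (Theorem 1). Second, for barriers linear in the occupancies, jams correspond to fractional vertices of a polytope (Proposition 6 and Theorem 2). Third, as the main result, priority-free barriers can be deadlock-free exactly on perfect conflict graphs, and pairwise ones exactly on bipartite graphs (Theorem 3). The coupling of barriers advocated in [1] thus extends the solvable junctions from bipartite graphs to perfect graphs.

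Unlike in [1], the barriers here depend on positions only, slow reversing is allowed, and a null set of initial states is excepted. Remark 3 shows that the last two provisions are needed for these barriers.

## II. PRELIMINARIES

### A. Notation

Let $[N]=\{1,\dots,N\}$. The all-ones and unit vectors are $\mathbf 1$ and $e_i$, and vector inequalities are componentwise. The Euclidean norm is $|x|$, and $|x|_M^2=x^\top Mx$. The projection onto a closed convex set $C$ is $\Pi_C$. A *null* set has Lebesgue measure zero.

### B. Background

Let $G$ be a graph on $[n]$. It is *perfect* if the chromatic number and clique number agree on every induced subgraph. Let $\mathrm{STAB}(G)$ be the convex hull of the indicator vectors of its stable sets. Let $\mathrm{FRAC}(G)$ and $\mathrm{QSTAB}(G)$ consist of the $x\in[0,1]^n$ whose sum over every edge, respectively every clique, is at most 1. The following results are used.

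**F1.** $\mathrm{QSTAB}(G)=\mathrm{STAB}(G)$ if and only if $G$ is perfect, and $\mathrm{FRAC}(G)=\mathrm{STAB}(G)$ if and only if $G$ is bipartite [10], [11, Ch. 9].

**F2.** An imperfect graph has an induced subgraph that is an odd cycle of length at least five or the complement of one [12].

**F3.** There are $n$-vertex graphs for which every linear description of $\mathrm{STAB}(G)$, even with auxiliary variables, has $2^{\Omega(n/\log n)}$ inequalities [13].

**F4.** If $\mathcal K$ is a polyhedral cone and $m$ lies in its polar, then $\Pi_{\mathcal K}(m+y)=\Pi_{\mathcal K\cap m^\perp}(y)$ for all small $y$ [14, Sec. 4.1].

**F5.** A continuous selection of finitely many $C^1$ maps is locally Lipschitz [14, Sec. 4.6]. The minimizer of a strictly convex QP with continuous data and box constraints is continuous wherever the QP is strictly feasible [15].

We also use the decomposition of a semialgebraic set into finitely many smooth manifolds [16].

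## III. PROBLEM FORMULATION

*Kinematic model*: Robot $i\in[N]$ has position $s_i$ along its corridor and obeys

$$\dot s_i=v_i,\qquad \dot v_i=u_i,\qquad v_i\in[v_m,v_M],\qquad u_i\in[u_m,u_M],\tag{1}$$

where $v_m<0<v_M$ and $u_m<0<u_M$. The reverse speed $|v_m|$ may be arbitrarily small. Put $\mathcal V=[v_m,v_M]^N$.

*Safety specifications*: The safe set is $\mathcal S=\{s: h_a(s)\ge0\text{ for all }a\}$, for finitely many barriers $h_a$. A barrier is *active* where it vanishes. If robot $j$ is directly ahead of robot $i$ in the same corridor, there is a *spacing barrier* $s_j-s_i-d$, with $d>0$. All other barriers are *conflict barriers*. A conflict barrier is *quadratic* if it is a quadratic polynomial whose Hessian is positive definite in the variables on which it depends. The usual squared-distance barrier for two nonparallel straight corridors is an example.

For a gain $\beta>0$, the admissible states are

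$$\mathcal X=\{(s,v)\in\mathcal S\times\mathcal V:\ \nabla h_a(s)^\top v+\beta h_a(s)\ge0\text{ for all }a\}.$$

They include every safe state of rest.

A *junction* has $n$ corridors and a conflict graph $G$ on $[n]$. Positions are centered and scaled so that robots on different corridors can collide only if the corridors are adjacent in $G$ and both robots have $|s_i|<1/\sqrt2$. At a junction we assume $d\ge1$. A *conflicting group* is a set of at least two robots on distinct, pairwise adjacent corridors.

**Definition 1.** A *priority-free rule* is a sequence of symmetric $C^2$ functions $g_m:\mathbb R^m\to\mathbb R$, $m\ge2$, such that $g_2(0,0)<0$ and each function $\rho\mapsto g_m(-\rho\mathbf 1)$ is positive for large $\rho$ and has only simple zeros. It imposes the barrier $g_{|K|}(s_K)$ on every conflicting group $K$. The rule is *pairwise* if $g_m\equiv1$ for $m\ge3$.

No convexity is required. The main example is

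$$g_m(s)=s_1^2+\dots+s_m^2-(m-1).\tag{2}$$

Its member $g_2$ already excludes collisions between corridors.

*Deadlock-free operation*: We require that every robot get through, which also excludes livelock and starvation.

**Definition 2.** A closed loop is *deadlock-free* if, for almost every initial state in $\mathcal X$, every solution satisfies $s_i(t)\to\infty$ for all $i$. A barrier design is *deadlock-free on $G$* if this holds under the controller (3) below for every finite fleet and all admissible preferences. A fleet may place any number of robots, including none, on each corridor.

*Problem Statement*: Determine the graphs on which a priority-free rule can be deadlock-free, and construct such a rule that is safe and respects the limits in (1).

## IV. PROPOSED CONTROLLER

Choose $0<\alpha<\beta$ such that $k:=\alpha+\beta$ satisfies $k(v_M-v_m)\le\min\{|u_m|,u_M\}$, and put $\gamma=\alpha\beta/k$. The feedback is $u=k(w(s)-v)$, where the commanded speed $w(s)$ solves

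$$\min_{w\in\mathcal V}\ \tfrac12w^\top H(s)w-b^\top w\quad\text{s.t.}\quad\nabla h_a(s)^\top w+\gamma h_a(s)\ge0\ \text{ for all }a.\tag{3}$$

*Admissible preferences* consist of a symmetric positive definite matrix $H^0$ and a vector $b>0$. Set $H_{ii}=H^0_{ii}$ and $H_{ij}=\chi(s_i)\chi(s_j)H^0_{ij}$ for $i\ne j$. Here $\chi:\mathbb R\to[0,1]$ is smooth and vanishes for large arguments, so that a departed robot stops influencing the cost of the others. With $X=\operatorname{diag}(\chi(s_i))$,

$$H=XH^0X+(I-X^2)\operatorname{diag}(H^0)\succeq\lambda_{\min}(H^0)I.$$

**Remark 1.** The cost of [1], written for speeds, has $H^0=\nu I+(1-\nu)Q_{sp}$ and $b=\nu v_r\mathbf 1-(1-\nu)v_mQ_{sk}\mathbf 1$. Here $Q_{sp}$ and $Q_{sk}$ are the symmetric and skew parts of the yielding matrix, $v_r$ is the reference speed, and $\nu\in(0,1)$. The condition $b>0$ says that a robot on its own wants to advance. The field $w$ is a version of the safe gradient flow [17], and the constraint on $u$ is an exponential CBF constraint [18] with its curvature term omitted.

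A *rear set* is a nonempty set $T$ of robots that contains everyone queued behind any of its members. It forms a subfleet, with the barriers that involve only $T$ and with its own QP (3).

**Definition 3.** For a safe configuration $s^*\in\mathbb R^T$ of a rear set $T$, let $\mathcal N(T,s^*)$ be the convex cone generated by the vectors $-\nabla h_a(s^*)$ of its active barriers. The pair $(T,s^*)$ is a *standstill* if this cone contains a strictly positive vector. It is a *jam* if, in addition, the active gradients span $\mathbb R^T$.

**Assumption 1.** At every $s\in\mathcal S$ there is a $\bar w$ with $\nabla h_a(s)^\top\bar w>0$ for all active $a$.

**Assumption 2.** At every standstill, each linear relation among the active gradients also holds identically among the corresponding barriers.

By Sard's theorem, both hold for almost every choice of the constant terms of polynomial barriers. For (2) they are verified in Proposition 6.

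In Propositions 1–4, the conflict barriers are quadratic and Assumption 1 holds. Subfleets inherit this assumption, since the other robots can be placed far ahead. A small multiple of $\bar w$ is strictly feasible in (3). Hence $w$ is continuous on an open set $\Omega\supset\mathcal S$, by F5.

**Local Lipschitz continuity:** Dependent constraints can destroy Lipschitz continuity, but only on a small set.

**Proposition 1.** There is an algebraic set $Z$ of dimension at most $N-2$ such that $w$ is locally Lipschitz on $\Omega\setminus Z$.

*Proof.* Write all constraints of (3) as $A(s)w\ge c(s)$, with polynomial entries. By the Karush–Kuhn–Tucker (KKT) conditions and Carathéodory's theorem, $w(s)$ minimizes the cost on $\{A_Jw=c_J\}$ for some set $J$ of rows that are independent at $s$. Thus

$$w=o_J+(P_JHP_J+I-P_J)^{-1}P_J(b-Ho_J),\tag{4}$$

where $P_J$ is the orthogonal projector onto $\ker A_J$ and $o_J$ is the least-norm solution of $A_Jw=c_J$.

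The entries of $P_J$ and $o_J$ are rational in $s$. Write each as a quotient of coprime polynomials, and let $Z$ be the union of the common zero sets of these pairs. Then $\dim Z\le N-2$.

Near a point outside $Z$, each entry either is smooth or tends to infinity in absolute value. Whenever $J$ is used, $\|P_J\|\le1$ and $|o_J|\le|w|$ are bounded. So only sets $J$ with smooth entries are used near that point. For these, $P_J$ remains an orthogonal projector by continuity, and (4) is smooth. Now apply F5. ∎

**Forward invariance guarantees:** No slack variable is needed. The second part of the next proof follows an idea of Aizenman [19].

**Proposition 2.** Every solution starting in $\mathcal X$ exists for all $t\ge0$, remains in $\mathcal X$, and satisfies the limits in (1). For almost every initial state it is unique. For every null set $B\subset\mathbb R^{2N}$ and every $t$, the initial states in $\mathcal X$ with a solution in $B$ at time $t$ form a null set.

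*Proof.* Local solutions exist by Peano's theorem. Since $\dot v=k(w-v)$ and $w\in\mathcal V$, the speed stays in $\mathcal V$, and the choice of $k$ gives the input limits. By convexity of $h_a$,

$$\Big(\frac d{dt}+\alpha\Big)(\dot h_a+\beta h_a)=v^\top\nabla^2h_a\,v+k(\nabla h_a^\top w+\gamma h_a)\ge0.$$

Hence $\dot h_a+\beta h_a\ge0$ and $h_a\ge0$ persist, and solutions are global.

On $(\Omega\setminus Z)\times\mathbb R^N$ the vector field is locally Lipschitz with divergence $-kN$. Its flow therefore multiplies volume by $e^{-kNt}$. It remains to show that almost no solution meets $Z$.

Cover $Z$ by countably many compact pieces $Z'$ of manifolds of codimension at least two. The $\varepsilon$-neighborhood of such a piece has volume $O(\varepsilon^2)$. Suppose that a solution first meets $Z$ at a point of $Z'$, at a time in $(0,t_1]$. At the preceding multiple of $\varepsilon$, its position is within $O(\varepsilon)$ of $Z'$. These initial states thus have outer measure at most $(t_1/\varepsilon+1)e^{kNt_1}O(\varepsilon^2)$, which tends to zero with $\varepsilon$. ∎

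**Deadlock-free operation:** We first identify all possible outcomes.

**Proposition 3.** For every solution in $\mathcal X$, either all $s_i(t)\to\infty$, or there is a standstill $(T,s^*)$ with $b_T\in\mathcal N(T,s^*)$ such that $(s_T,v_T)\to(s^*,0)$ and $s_i\to\infty$ for $i\notin T$. In the second case, $T$ eventually follows its own subfleet dynamics. For each $b$ there are finitely many such standstills.

*Proof.* Choose $R$ so large that $\chi=0$ on $[R,\infty)$ and that every conflict constraint in (3) is strict on $\mathcal V$ once one of its variables is at least $R$. Let $c_0=\min_i\min\{v_M,b_i/H_{ii}\}>0$.

We claim that $w_i\ge c_0$ whenever $s\in\mathcal S$ and $s_i\ge R$. Otherwise take a violating robot $i$ with the largest position. A robot $j$ directly ahead has $w_j\ge c_0>w_i$, so their spacing constraint is strict. A small increase of $w_i$ is then feasible and lowers the cost, a contradiction.

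Thus $\dot v_i\ge k(c_0-v_i)$ while $s_i\ge R$. A robot that reaches $R+|v_m|/k$ therefore falls back by less than $|v_m|/k$ and tends to infinity.

The remaining robots are bounded above. If there are any, they form a rear set $T$. For large $t$, all constraints that link $T$ to its complement are strict on $\mathcal V$, and $H$ is block diagonal. The QP then splits, so we may assume $T=[N]$.

Since $0$ is feasible in (3), optimality gives $w^\top(Hw-b)\le0$. Consequently,

$$\frac d{dt}\,b^\top(s+v/k)=b^\top w\ge\lambda_{\min}(H^0)|w|^2.$$

As $b>0$ and every $s_i$ is bounded above, $s(t)$ is bounded and $w(s(t))$ is square integrable. The latter is also uniformly continuous, so $w\to0$, and hence $v\to0$. Each limit point $s^*$ satisfies $w(s^*)=0$, that is,

$$b=-\sum_{a\text{ active}}\lambda_a\nabla h_a(s^*),\qquad\lambda_a\ge0.\tag{5}$$

Put $L=\sum_a\lambda_a\nabla^2h_a\succeq0$. We show that

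$$\ell^\top L\ell>0\quad\text{if }\ell\ne0\text{ and }\nabla h_a(s^*)^\top\ell=0\text{ whenever }\lambda_a>0.\tag{6}$$

If $\ell^\top L\ell=0$, then $\ell_i=0$ for each robot in a conflict barrier with positive multiplier. For any other robot $i$, the inequality $b_i>0$ forces a positive multiplier on its spacing barrier with the robot $j$ ahead. So $\ell_i=\ell_j$, and induction from the front of each queue gives $\ell=0$.

The safe solutions of (5) form a semialgebraic set. If it were infinite, it would contain a regular smooth arc $s(\tau)$ with a constant active set. Along this arc $\nabla h_a^\top s'=0$ for active $a$, so $b^\top s'\equiv0$. Differentiating again gives $s'^\top Ls'=b^\top s''=0$, contrary to (6). The set is therefore finite, and the connected limit set of $s(t)$ is a single point. ∎

The next result is the main analytical step. It requires neither independent gradients nor positive multipliers.

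**Proposition 4.** Under Assumption 2, let $(T,s^*)$ be a standstill with $b_T\in\mathcal N(T,s^*)$ that is not a jam. Then the initial states that lead to $(T,s^*)$ in Proposition 3 form a null set.

*Proof.* We construct countably many null sets in the state space of $T$ such that every subfleet solution converging to $(s^*,0)$ lies in one of them at all large integer times. Their products with the state space of the other robots are null, so Proposition 2 then gives the claim. We may thus assume $T=[N]$.

*Step 1: local form.* Take active barriers whose gradients form a basis of the span of the active gradients. Complete them by affine functions to a chart $x=x(s)$ with $x(s^*)=0$ and Jacobian $D(s)$. By Assumption 2, every active barrier is linear in this chart, say $h_a=\xi_a^\top x$. After a linear change of $x$, the matrix $E(x)=D^{-\top}HD^{-1}$ satisfies $E(0)=I$. Define

$$z=x+Dw/\gamma,\qquad m(x)=D^{-\top}b/\gamma,\qquad\mathcal K=\{z:\xi_a^\top z\ge0\text{ for all active }a\}.$$

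Since $w$ is continuous and $w(s^*)=0$, the only constraints that can bind near $s^*$ are $z\in\mathcal K$. Optimality says that $m(x)-E(x)(z-x)$ is an outward normal to $\mathcal K$ at $z$.

The function $b^\top s+\sum_a\lambda_ah_a$ has a critical point at $s^*$ with Hessian $L$. It differs from $b^\top s$ by a linear function of $x$. Hence $m'(0)=D^{-\top}LD^{-1}/\gamma$, evaluated at $s^*$. Put $M=I+m'(0)$ and $C=\mathcal K\cap m(0)^\perp$. The matrix $M$ is symmetric positive definite. On $C$ we have $\xi_a^\top z=0$ whenever $\lambda_a>0$. So (6) gives a $\kappa>0$ with

$$\eta^\top M\eta\ge(1+\kappa)|\eta|^2\qquad(\eta\in C).\tag{7}$$

Optimality now reads $z=\Pi_{\mathcal K}(m(0)+Mx+r(x,z))$, where $r$ is smooth and vanishes to second order at the origin. By F4, $z=\Pi_C(Mx+r(x,z))$ near the origin. Projections are nonexpansive and monotone. It follows that $z$ is Lipschitz in $x$ and that

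$$z=\Pi_C(Mx)+O(|x|^2),\qquad\Delta z^\top M\Delta x\ge-\varepsilon|\Delta x|^2.\tag{8}$$

Here $\Delta$ denotes the difference between two points, and $\varepsilon\to0$ as the neighborhood shrinks. The closed loop becomes

$$\ddot x+k\dot x+\alpha\beta x=\alpha\beta z+f_0(x,\dot x)=\alpha\beta\,\Pi_C(Mx)+f,\tag{9}$$

where $f_0$ is smooth and quadratic in $\dot x$, and $f=O(|y|^2)$ for $y=(x,\dot x)$.

*Step 2: convergent solutions approach a hyperplane quickly.* Let $y(t)\to0$, and put

$$\psi(t)=|\Pi_C(Mx(t))|=\max\{\eta^\top Mx(t):\eta\in C,\ |\eta|\le1\}.$$

We claim that $\psi\le\varphi$ on $[t_0,\infty)$ for every $C^2$ function $\varphi\ge0$ with

$$\varphi(t_0)\ge\psi(t_0),\qquad\ddot\varphi+k\dot\varphi\le\alpha\beta\kappa\varphi-|Mf|.\tag{10}$$

Otherwise $\psi-\varphi$ has a positive maximum at some $t_1>t_0$. Fix $\eta=\Pi_C(Mx(t_1))/\psi(t_1)$ and let $g=\eta^\top Mx$. Then $g\le\psi$, with equality at $t_1$, so $g-\varphi$ also has a maximum there. Thus $\dot g=\dot\varphi$ and $\ddot g\le\ddot\varphi$ at $t_1$. But (7) and (9) give, at $t_1$,

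$$\ddot g+k\dot g\ge\alpha\beta\kappa\psi-|Mf|>\ddot\varphi+k\dot\varphi,$$

a contradiction.

Fix $\theta$ with $\alpha<\theta<\min\{2\alpha,\beta\}$, and let $Y(t)=\sup_{\tau\ge t}|y(\tau)|$. Since $\theta^2-k\theta<0$, condition (10) holds for

$$\varphi(t)=c\big(Y(t_0)e^{-\theta(t-t_0)}+Y(t_0)^2\big),$$

with one constant $c$ for all large $t_0$. The left side of (9) has characteristic roots $-\alpha$ and $-\beta$. Variation of constants gives

$$Y(t_0+\tau)\le c'\big(e^{-\alpha\tau}+Y(t_0)\big)Y(t_0).$$

Choose $\tau$ with $c'e^{-\alpha\tau}\le\frac12e^{-\theta\tau/2}$. Then $Y(t_0+\tau)\le e^{-\theta\tau/2}Y(t_0)$ for all large $t_0$. Hence $Y=O(e^{-\theta t/2})$ and $f=O(e^{-\theta t})$.

A second use of (10), with $\varphi$ a large multiple of $e^{-\theta t}$, gives $\psi=O(e^{-\theta t})$. So the right side of (9) is $O(e^{-\theta t})$, and for some $x_\infty$,

$$y(t)=(x_\infty,-\alpha x_\infty)e^{-\alpha t}+O(e^{-\theta t}).$$

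Because the standstill is not a jam, there is a unit vector $\ell$ orthogonal to all $\xi_a$. Both $\ell$ and $-\ell$ lie in $C$, so $|\ell^\top Mx|\le\psi$. Therefore $\ell^\top Mx_\infty=0$. For $p=\dot x+\beta x$ we obtain

$$|p(t)|=O(e^{-\alpha t}),\qquad|\ell^\top Mp(t)|=O(e^{-\theta t}).\tag{11}$$

*Step 3: a limit on contraction.* We use an indefinite quadratic form, as in dominance analysis [20]. Put $q=\dot x+\alpha x$ and $F=\alpha\beta z+f_0$. Then

$$\dot p=-\alpha p+F,\qquad\dot q=-\beta q+F,\qquad p-q=(\beta-\alpha)x.$$

Fix $\sigma$ with $\alpha<\sigma<\alpha+(\theta-\alpha)/N$, so that $\sigma<\beta$. For two solutions, $W=|\Delta p|_M^2-|\Delta q|_M^2$ satisfies

$$\dot W+2\sigma W=2(\sigma-\alpha)|\Delta p|_M^2+2(\beta-\sigma)|\Delta q|_M^2+2(\beta-\alpha)\Delta x^\top M\Delta F.$$

By (8), and since $f_0$ vanishes to second order, this is nonnegative in a small closed ball $U$ about the origin. Hence two solutions that stay in $U$ and have $\Delta q(0)=0$ satisfy

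$$|\Delta p(0)|_M\le e^{\sigma t}|\Delta p(t)|_M.\tag{12}$$

*Step 4: volume.* For $j\in\mathbb N$, let $B_j$ be the closed set of states whose solutions stay in $U$ and satisfy (11), with constant $j$, for all $t\ge0$. Consider a slice of $B_j$ on which $q$ is constant. Its values $p(t)$ lie in a set of $N$-dimensional volume $O(e^{-((N-1)\alpha+\theta)t})$. By (12), the slice has volume

$$O\big(e^{(N(\sigma-\alpha)-(\theta-\alpha))t}\big),$$

which tends to zero. By Fubini's theorem, $B_j$ is null. By Step 2, every convergent solution lies in some $B_j$ at all large times. ∎

Jams behave in the opposite way. The following is a second-order form of the observation in [6] that also allows dependent gradients and nonconvex barriers.

**Proposition 5.** Let the barriers be $C^2$, and let $([N],s^*)$ be a jam at which the condition of Assumption 1 holds. If $b$ lies in the interior of $\mathcal N([N],s^*)$, then $(s^*,0)$ is locally exponentially stable and attracts a nonempty open subset of $\mathcal X$.

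*Proof.* Again $w$ is continuous near $s^*$, with $w(s^*)=0$. Put $\delta=s-s^*$ and $\zeta=\delta+w/\gamma$. The constraint of an active barrier reads

$$\nabla h_a(s)^\top\zeta+O(|\delta|^2)\ge0.$$

Thus $\zeta^0=c|\delta|^2\bar w$ is feasible for a large constant $c$ and all small $\delta$. Optimality gives $(b-Hw)^\top(\zeta-\zeta^0)\ge0$. Therefore, as $\delta\to0$,

$$\max\Big\{-b^\top\zeta,\ \max_{a\text{ active}}\big(-\nabla h_a(s^*)^\top\zeta\big)\Big\}\le o(1)|\zeta|+O(|\delta|^2).$$

The left side is positive for every $\zeta\ne0$. Otherwise $\zeta$ would lie in the polar of $\mathcal N$ and satisfy $b^\top\zeta\ge0$, which is impossible for an interior point $b$. By homogeneity, the left side is at least a positive multiple of $|\zeta|$.

Hence $\zeta=O(|\delta|^2)$, and

$$\ddot\delta+k\dot\delta+\alpha\beta\delta=O(|\delta|^2).$$

A quadratic Lyapunov function for the linear part proves exponential stability. For small $\varepsilon>0$, the state $(s^*+\varepsilon\bar w,0)$ is interior both to the basin and to $\mathcal X$. ∎

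**Theorem 1.** Let the conflict barriers be quadratic, let Assumptions 1 and 2 hold, and let the preferences be admissible.

1. If $b_T\notin\mathcal N(T,s^*)$ for every jam, the closed loop is deadlock-free.
2. If $b_T$ is interior to $\mathcal N(T,s^*)$ for some jam, the robots of $T$ converge to rest at $s^*$ from a nonempty open set of initial states.

In particular, the closed loop is deadlock-free for all admissible preferences if and only if there is no jam.

*Proof.* Part 1 follows from Propositions 3 and 4.

For part 2, apply Proposition 5 to the subfleet $T$. Start the other robots far ahead, nearly at rest and with gaps larger than $d$. By the proof of Proposition 3, they fall back by less than $|v_m|/k$, so they never influence $T$.

Finally, the cone of a jam has nonempty interior and contains a strictly positive vector. Its interior therefore contains a strictly positive vector, to which part 2 applies. ∎

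**Remark 2.** There are finitely many jams, since each is a nondegenerate solution of one of finitely many polynomial systems. Theorem 1 thus decides every $b$ outside finitely many hyperplanes. For these $b$, the answer does not depend on $H^0$, the gains, or the limits in (1).

**Deadlock-free junctions:** Call $x_i=1-s_i^2$ the *occupancy* of robot $i$. An *occupancy design* is a finite set $\mathcal M$ of vectors $\mu\in\mathbb R^n$ with $\mu\ge0$ and $\mathbf 1^\top\mu>1$. It must be closed under *truncation*: setting entries to zero gives another member whenever the sum still exceeds 1. For each $\mu$, and each choice of one robot $i(c)$ on every corridor $c$ in its support, the design imposes the quadratic barrier

$$1-\sum_c\mu_cx_{i(c)}.$$

Its polytope is

$$P=\{x\in[0,1]^n:\mu^\top x\le1\text{ for all }\mu\in\mathcal M\}.$$

Rule (2) is the design formed by the indicator vectors of cliques of size at least two, so $P=\mathrm{QSTAB}(G)$. Its pairwise version has $P=\mathrm{FRAC}(G)$.

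**Proposition 6.** An occupancy design with $d\ge1$ satisfies Assumptions 1 and 2 for every fleet. Some fleet has a jam if and only if $P$ has a nonzero vertex all of whose coordinates are less than 1.

*Proof.* Assumption 1 holds with $\bar w=s$. Indeed, $\nabla h^\top s$ equals $2(\mathbf 1^\top\mu-1)>0$ for an active conflict barrier and $d>0$ for an active spacing barrier.

At a safe configuration, every robot in an active conflict barrier has $x_i\ge0$. Otherwise, deleting it would leave a weighted sum above 1. Since all occupancies are at most 1, this truncation would belong to $\mathcal M$, and its barrier would be violated.

Consider a standstill $(T,s^*)$, and let $F$ consist of the foremost robot of $T$ on each corridor. Since $\mathcal N(T,s^*)$ contains a strictly positive vector, each $i\in F$ belongs to an active conflict barrier and has $s_i^*<0$. Thus $x_i\in[0,1)$. The robots behind it have positions below $-1$, because $d\ge1$, so they belong to no active conflict barrier.

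The spacing gradients are independent on the coordinates $T\setminus F$. They therefore take part in no linear relation among the active gradients. The active conflict gradients are the vectors $\mu$ multiplied by the invertible matrix $\operatorname{diag}(2s_i^*)_{i\in F}$. So a relation among them is a relation among these $\mu$. The same combination of barriers is then constant, and it vanishes at $s^*$. This proves Assumption 2.

Identify $F$ with its set of corridors. There are $|T|-|F|$ spacing barriers, so at a jam the active vectors $\mu$ span $\mathbb R^F$. The point $x_F$, extended by zeros, lies in $P$ by closure under truncation. It is therefore a vertex. It is nonzero, and its coordinates are less than 1.

Conversely, let $x$ be such a vertex, with support $F$. The truncations to $F$ of its tight vectors $\mu$ span $\mathbb R^F$. They belong to $\mathcal M$, because $\mu^\top x=1$ and $x<\mathbf 1$. Put one robot on each corridor $c\in F$, at position $-\sqrt{1-x_c}$. This configuration is safe. The negatives of its active gradients are nonnegative and span $\mathbb R^F$, so their sum is strictly positive. The configuration is a jam. ∎

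The relevant designs satisfy $\mathrm{STAB}(G)\subseteq P\subseteq\mathrm{FRAC}(G)$. The first inclusion lets nonconflicting robots occupy the center together. The second, together with truncation, prevents two conflicting robots from both having $x_i>1/2$, and so prevents collisions.

**Theorem 2.** Let $d\ge1$. An occupancy design with $\mathrm{STAB}(G)\subseteq P\subseteq\mathrm{FRAC}(G)$ is deadlock-free on $G$ if and only if $P=\mathrm{STAB}(G)$. Every graph has such a design. For some $n$-vertex graphs, every linear description of the inequalities $\mu^\top x\le1$ of such a design has $2^{\Omega(n/\log n)}$ inequalities, even with auxiliary variables.

*Proof.* If $P=\mathrm{STAB}(G)$, its vertices are $0/1$ vectors. Proposition 6 and Theorem 1 give deadlock-free operation.

Otherwise, choose a point $x\in P\setminus\mathrm{STAB}(G)$ of minimal support. By writing it as a convex combination of vertices, we may take it to be a vertex. Suppose that $x_c=1$ for some $c$. Then $x$ vanishes on the neighbors of $c$. The point $x-e_c\in P$ has smaller support, so it is a convex combination of stable sets, all of which avoid $c$ and its neighbors. Adding $c$ to each of them shows that $x\in\mathrm{STAB}(G)$, a contradiction. Hence all coordinates of $x$ are less than 1. By Proposition 6 and Theorem 1, the design is not deadlock-free.

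For existence, take the facet inequalities $\mu^\top x\le1$ of $\mathrm{STAB}(G)$ with $\mathbf 1^\top\mu>1$, together with their truncations. The size bound follows from F3, since adding $0\le x\le\mathbf 1$ to such a description yields one of $\mathrm{STAB}(G)$. ∎

The main result shows that, for priority-free rules, no other shape of barrier does better than (2).

**Theorem 3.** Consider the model (1) with $v_m<0$, the controller (3), and a junction with conflict graph $G$ and spacing $d\ge1$. The following are equivalent.

1. $G$ is perfect.
2. Rule (2) is deadlock-free on $G$.
3. Some priority-free rule is deadlock-free on $G$.

For pairwise rules, and the pairwise version of (2), the same equivalence holds with "bipartite" in place of "perfect". When the graph condition fails, every rule in the respective class has, for some fleet, an exponentially stable deadlock for all $H^0$ and all $b$ in an open cone containing $\mathbf 1$.

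*Proof.* Statement 1 implies statement 2 by F1 and Theorem 2. Statement 2 implies statement 3 because (2) is priority-free. The same holds in the pairwise case.

Suppose that the graph condition fails. Then $G$ has an induced subgraph $G'$ that is an odd cycle or the complement of one. In the imperfect case this is F2. In the pairwise case, take a shortest odd cycle. Put one robot on each corridor of $G'$, and fix any rule in the class.

Let $\rho^*$ be the largest zero of the functions $\rho\mapsto g_m(-\rho\mathbf 1)$, where $m$ ranges from 2 to the clique number of $G'$. It exists because $g_2(0,0)<0$ and all these functions are eventually positive. The configuration $s^*=-\rho^*\mathbf 1$ is safe. Its active barriers are those of all $m$-cliques, for some nonempty set of sizes $m$.

Since $g_m$ is symmetric and the zero is simple, an active $m$-clique $K$ has

$$-\nabla h_K(s^*)=c_m\mathbf 1_K,\qquad c_m>0.$$

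In particular, the condition of Assumption 1 holds at $s^*$ with $\bar w=-\mathbf 1$.

These gradients span the whole space. For an odd cycle, the edge indicators span. For the complement of a cycle on $\mathbb Z_{2j+1}$, consider the maximum cliques

$$K_i=\{i,i+2,\dots,i+2j-2\}.$$

They satisfy $\mathbf 1_{K_i}+\mathbf 1_{K_{i+1}}=\mathbf 1-e_{i-1}$, so their indicators span. Each $\mathbf 1_{K_i}$ is proportional to the sum of the indicators of its $m$-subsets. Hence the $m$-cliques span for every $2\le m\le j$.

By rotational symmetry, the sum of all active vectors $-\nabla h_K(s^*)$ is a positive multiple of $\mathbf 1$. A strictly positive combination of a spanning family is interior to the cone that the family generates. So $s^*$ is a jam whose cone has $\mathbf 1$ in its interior, and Proposition 5 completes the proof. ∎

**Remark 3.** The exceptional null set cannot be removed. Two conflicting robots with identical preferences and states admit a symmetric solution, which cannot safely pass $(0,0)$. This is an instance of Buridan's principle [21].

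Reversing is also necessary for every priority-free rule. Take two conflicting robots, and let $\delta=s+\rho^*\mathbf 1$, where $\rho^*$ is the largest zero of $g_2(-\rho\mathbf 1)$. For small $\varepsilon$, the square $\delta\in(-\varepsilon,0)^2$ is safe, while the segment $\{\delta_1+\delta_2=\varepsilon,\ \delta\ge-\varepsilon\mathbf 1\}$ is unsafe. Every nondecreasing motion from the square through the junction meets this segment, whatever the controller.

**Remark 4.** Suppose that each robot has its own route through several junctions, with centers more than 2 apart, and that (2) is imposed at each. A robot in an active barrier is within distance 1 of that junction's center, so it is involved at only one junction. The active gradients split by junction, and the proof of Proposition 6 applies to each part. If every junction has a perfect conflict graph, the network therefore has no jam and is deadlock-free.

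## V. ANALYTICAL EXAMPLES

The following examples are consequences of the theorems and involve no numerical computation. Each corridor carries one robot.

*A single conflict zone.* In the setting of [1], $G$ is complete and hence perfect. Rule (2) is deadlock-free for every $N$ and all admissible preferences. With $z_i=1-s_i^2-2s_iw_i/\gamma$, its constraints are $\sum_{i\in K}z_i\le1$ for $|K|\ge2$. Using auxiliary variables $t_l$, they reduce to the $O(N^2)$ inequalities

$$t_l\ge0,\qquad t_l\ge z_l,\qquad z_i+z_j+\sum_{l\ne i,j}t_l\le1\quad(i<j).$$

Now keep only the pairwise barriers. At a jam, each component of the graph of active pairs contains an odd cycle, which forces all occupancies to equal $1/2$. The jams are thus the sets $T$ with $|T|\ge3$ placed at $s_i=-1/\sqrt2$. Their cones are

$$\Big\{b_T\ge0:\ 2b_i\le\sum_{j\in T}b_j\text{ for all }i\in T\Big\}.$$

Order the preferences as $b_1\le\dots\le b_N$. By Theorem 1, the closed loop is deadlock-free if $b_m>b_1+\dots+b_{m-1}$ for every $m\ge3$. It is not deadlock-free if one of these inequalities is strictly reversed. For $N\ge3$, these pairwise barriers therefore require $b_N\ge2^{N-2}b_1$, whereas the coupled barriers work with equal preferences.

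*A four-way crossing.* For two crossing two-way aisles with straight movements, $G$ is a 4-cycle. It is bipartite, so pairwise barriers suffice.

*A ring of five conflicts.* If $G$ is a 5-cycle, every priority-free rule has a stable deadlock at equal preferences. The polytope $\mathrm{STAB}(G)$ is obtained from $\mathrm{FRAC}(G)$ by adding $\sum_cx_c\le2$ [11, Ch. 9]. By Theorem 2, rule (2) becomes deadlock-free once the barriers $\sum_{i\in K}s_i^2-(|K|-2)$ are added for all sets $K$ of at least three robots. These barriers couple robots that cannot collide, which is why Theorem 3 does not exclude them.

## VI. CONCLUSION

For input-constrained robots that can back up slowly, the conflict graph decides whether a priority-free barrier rule can make the controller (3) deadlock-free. Pairwise barriers can do so exactly on bipartite graphs, and coupled barriers exactly on perfect graphs. The reason is that, for occupancy barriers, almost every deadlock is a jam, and jams correspond to fractional vertices. On imperfect graphs, adding the remaining inequalities of the stable set polytope restores deadlock-free operation. Bounds on waiting times, speed-dependent barriers, and queues that spill back between junctions are not covered by the graph characterization.
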